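\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\lspan}{\operatorname{span}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
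\newcommand{\bp}{\mathbf{p}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries A sharp lower bound for best approximation by stable stationary splitting methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For normal cones to subspaces and linear monotone operators, Dao, Tam, and Truong proved that their splitting method converges to the solution nearest the starting point, provided that a compatibility condition holds. We show that no stable stationary linear method without adjoint evaluations can dispense with such a condition. The method may use any fixed amount of memory and any fixed number of projections, forward steps, and resolvent steps. Stability means that its state does not grow exponentially on any problem of the class in $\R^8$. For two hyperplanes in $\R^4$ and one monotone matrix, every such method has worst-case asymptotic error at least $1/2$ on unit starting points, which is the error of simply halving the starting point. We also locate the obstruction in finite dimensions. If the numerical range of the matrix is confined to a compact convex subset of the closed right half-plane containing $0$, the optimal error is $1/2$ when this set contains a disc tangent to the imaginary axis at $0$, and is $0$ otherwise. The error also drops to $0$ if the adjoint can be evaluated or a positive lower bound on the angle between the subspaces is known.
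\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 47A12, 65K10.

\section{Introduction}

This paper concerns the linear inclusion problem
\begin{align}\label{prob}
\text{find } x\in\cH \ \text{ such that } \ 0\in N_{U_1}x+N_{U_2}x+Bx,
\end{align}
where $\cH$ is a finite-dimensional real Hilbert space, $N_{U_1}$ and $N_{U_2}$ are the normal cones to two linear subspaces, and $B\colon\cH\to\cH$ is linear and monotone. The solution set $Z$ is a subspace, and we ask which of its points a splitting method can select. The natural candidate is the best approximation $P_Zu$ of the starting point $u$.

When $B=0$, this is the point found by the \emph{Douglas--Rachford algorithm} \cite{BBNPW14}. With a suitable initialization, it is also found by the algorithms of Ryu and of Malitsky and Tam \cite{BMSW25} and by \emph{graph splitting methods} \cite{ABCL}. Dao, Tam, and Truong \cite[Theorem~3.12]{DTT} recently extended this formula to a general method with forward steps on linear monotone operators. Their formula requires a \emph{compatibility condition}, which holds, for example, if $B$ is \emph{paramonotone}, meaning that $\langle x,Bx\rangle=0$ implies $Bx=0$. One might hope to remove the condition by using better coefficients, more memory, more evaluations per iteration, or the resolvent of $B$. We prove that none of these helps.

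The impossibility theorems of \cite{MT23,Ryu20} restrict the memory and the number of evaluations, whereas we allow both to be arbitrarily large. Stationary linear iterations were used in \cite{ASS16} as a model for lower bounds on convergence rates, while our question concerns the limit itself. Lower bounds for linear algebra without the transpose \cite{DEM26,HHT26} rest on a lack of information about the matrix, but in our examples four evaluations determine $B$. A closer analogue is McMullen's theorem \cite{McM87} that no purely iterative rational algorithm is generally convergent for polynomials of degree at least four, although such algorithms exist once complex conjugation is allowed \cite{SS86}. As in that setting, the obstruction comes from holomorphic dependence on the data.

We obtain the following results.
\begin{enumerate}
\item
Let a stationary linear method that does not evaluate $B^*$ be stable on all problems in $\R^8$ with $\|B\|\leq\ell$. Then its worst-case asymptotic error on unit starting points is at least $1/2$, already for two hyperplanes in $\R^4$. If it always converges to a solution, the error is at least $1$. Both constants are optimal. Moreover, the method finds $P_Zu$ for all $B$ and $u$ at no more than finitely many angles between the hyperplanes, see Theorem~\ref{t:lower}.
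\item
For every class of problems defined by a compact convex constraint on the numerical range of $B$, we determine the optimal error of stable stationary methods. It is either $0$ or $1/2$, and the method of \cite{DTT} already handles every class with optimal error $0$, apart from classes of skew operators, see Theorem~\ref{t:class}.
\item
We show that the compatibility condition is necessary for the formula of \cite{DTT}, see Proposition~\ref{p:compat}. We also give stable stationary methods that find $P_Zu$ when $B^*$ is available or when a positive lower bound on the angle is known, see Propositions~\ref{p:adjoint} and~\ref{p:angle}.
\end{enumerate}
The lower bound does not cover nonlinear update rules or aperiodically varying coefficients, such as vanishing regularization.

Section~\ref{s:pre} fixes notation and proves two lemmas on polynomials without zeros in a product of discs. Section~\ref{s:lower} applies them to the characteristic polynomial of a stationary method. The main step shows that, as the hyperplanes close up, the leading term of the denominator of the limit map tends to a monomial. This forces a bounded limit map to become independent of the solution set. Section~\ref{s:exact} contains the positive results and the classification.

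\section{Preliminaries}\label{s:pre}

For a subspace $V$, we write $P_V$ for the orthogonal projection onto $V$. The normal cone $N_Vx$ equals $V^\perp$ if $x\in V$ and is empty otherwise. Set $U:=U_1\cap U_2$. Since $U_1^\perp+U_2^\perp=U^\perp$, the solution set of \eqref{prob} is
\begin{align}\label{e:Z}
Z=\{x\in U: P_UBx=0\}.
\end{align}
The \emph{Friedrichs angle} $\theta\in(0,\pi/2]$ between $U_1$ and $U_2$ is given by $\cos\theta=\|P_{U_1}P_{U_2}-P_U\|$.

The \emph{numerical range} of a real or complex $d\times d$ matrix $B$ is the convex set
\[
W(B):=\{x^*Bx: x\in\C^d,\ \|x\|=1\}.
\]
The matrix is monotone if and only if $W(B)$ lies in the closed right half-plane, and $\|B\|\leq2\max_{\zeta\in W(B)}|\zeta|$. A complex matrix $B$, regarded as a real operator on $\R^{2d}$, has the same spectrum and numerical range as $B\oplus\overline B$. For $\rho>0$, let
\[
\D_\rho:=\{\zeta\in\C:|\zeta-\rho|<\rho\}=\{\zeta\in\C:|\zeta|^2<2\rho\re\zeta\},
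\]
and let $\overline\D_\rho$ be its closure. For real vectors, we set $x\wedge y:=yx^\top-xy^\top$.

For a nonzero polynomial $p(s)$, we write $\ord p$ for the multiplicity of $0$ as a root. A \emph{form} is a homogeneous real polynomial in $(a,b)$. If $Y$ is a form of degree $2k$, then
\begin{align}\label{e:form}
|Y(a,b)|\leq Cb^{2k}\ \text{ on }\R^2\quad\Longrightarrow\quad Y(a,b)=Y(0,1)\,b^{2k},
\end{align}
because the polynomial $a\mapsto Y(a,1)$ is bounded.

\begin{lemma}[Constant order]\label{l:order}
Let $\mathcal O\subseteq\C$ be nonempty, open, and connected, and let $f(s,\tau)$ be a polynomial without zeros in $\D_1\times\mathcal O$. Let $s^\nu$ be the largest power of $s$ dividing $f$. Then $\ord f(\cdot,\tau)=\nu$ for all $\tau\in\mathcal O$.
\end{lemma}
\begin{proof}
Write $f=s^\nu\tilde f$. As $s\downarrow0$, the functions $\tilde f(s,\cdot)$, which have no zeros in $\mathcal O$, converge locally uniformly to the nonzero polynomial $\tilde f(0,\cdot)$. By Hurwitz's theorem, the latter has no zeros in $\mathcal O$.
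\end{proof}

The first part of the next lemma belongs to the local theory of stable polynomials, see \cite[Section~2]{BKPS} for half-planes. The second is an estimate of Julia--Carath\'eodory type. We include proofs for the discs needed here.

\begin{lemma}[Boundary slopes]\label{l:slopes}
Let $f(s,\tau)$ be a polynomial of degree at most $d$ in $\tau$, without zeros in $\D_1\times(\D_{1/4}\cup\{0\})$. Let $\mu:=\ord f(\cdot,0)$, and let $s^\nu$ be the largest power of $s$ dividing $f$. Then the following hold:
\begin{enumerate}
\item\label{l:slopes_i}
There exist $c\neq0$ and $\lambda_1,\dots,\lambda_{\mu-\nu}>0$ such that
\[
f(s,\tau)=c\,s^\nu\prod_{j=1}^{\mu-\nu}(s+\lambda_j\tau)+(\text{terms of total degree greater than }\mu).
\]
\item\label{l:slopes_ii}
The number $\kappa(f):=\sum_j\lambda_j$ satisfies
\[
\kappa(f)=\inf_{0<s<1}\frac{2s}{2-s}\left(\re\frac{\partial_\tau f(s,0)}{f(s,0)}+2d\right).
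\]
In particular, among such polynomials of bounded degree, $\kappa$ is an upper semicontinuous function of the coefficients.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:slopes_i}: Write $f=s^\nu\tilde f$. By the Weierstrass preparation theorem and Puiseux's theorem, there are an integer $q\geq1$ and a holomorphic function $h$ with $h(0,0)\neq0$ such that, near the origin,
\[
\tilde f(s,\xi^q)=h(s,\xi^q)\prod_{j=1}^{\mu-\nu}(s-s_j(\xi)),
\]
where each $s_j$ is holomorphic and vanishes at $0$. Since $\tilde f(0,\cdot)\not\equiv0$, we have $s_j(\xi)=-\lambda_j\xi^{p_j}(1+O(\xi))$ with $\lambda_j\in\C\setminus\{0\}$ and $p_j\geq1$. Consider the subsets
\[
I:=\{\omega:\re\omega^q>0\},\qquad I_j:=\{\omega:\re(\lambda_j\omega^{p_j})<0\}
\]
of the unit circle. They are disjoint, since otherwise $\xi=r\omega$ with small $r>0$ would give a zero of $f$ in $\D_1\times\D_{1/4}$. They consist of $q$ and $p_j$ equally spaced open arcs, respectively, and each has total length $\pi$. Hence $I_j$ is the complement of $\overline I$, which gives $p_j=q$ and $\lambda_j>0$. It follows that $\sigma^{-\mu}f(\sigma s,\sigma\tau)\to h(0,0)s^\nu\prod_j(s+\lambda_j\tau)$ as $\sigma\downarrow0$.

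\ref{l:slopes_ii}: For $s\in\D_1$, each root $\tau_j$ of $f(s,\cdot)$ is nonzero and lies outside $\D_{1/4}$, so $\re(1/\tau_j)\leq2$. Since $\partial_\tau f(s,0)/f(s,0)=-\sum_j1/\tau_j$, the function
\[
H(s):=\re\frac{\partial_\tau f(s,0)}{f(s,0)}+2d
\]
is harmonic and nonnegative on $\D_1$. By the Poisson representation, $\frac{s}{2-s}H(s)$ is an integral, against a nonnegative measure in $\varphi$, of the functions
\[
s\mapsto \frac{s^2}{s^2+4(1-s)\sin^2(\varphi/2)}.
\]
It is therefore nondecreasing on $(0,1)$, and the infimum is the limit as $s\downarrow0$. By \ref{l:slopes_i}, this limit is $\sum_j\lambda_j$. Finally, an infimum of continuous functions is upper semicontinuous.
\end{proof}

\section{Stationary splitting methods and their limit points}\label{s:lower}

We begin with the method of \cite{DTT}, in its original notation. It finds a point in the zero set $Z$ of $\sum_{i=1}^nN_{U_i}+\sum_{k=1}^rB_k+\sum_{j=1}^pC_j$ in any real Hilbert space, where the $U_i$ are closed subspaces, the $B_k$ are linear and monotone, and the $C_j$ are linear and cocoercive. It generates $\bz^t\in\cH^m$ and $\bx^t\in\cH^n$. Its parameters include a stepsize $\gamma>0$, matrices $M\in\R^{n\times m}$ and $P\in\R^{n\times r}$, and a nonzero vector $\bfeta\in\ran M^\top$. Set $\mathcal U:=U_1\times\dots\times U_n$ and $\bB(\one x):=(B_1x,\dots,B_rx)$. Under the hypotheses of \cite[Theorem~3.12]{DTT}, we have the following facts \cite[Lemma~3.6, Theorems~3.9 and~3.12]{DTT}.
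\begin{enumerate}[(a)]
\item
Every $x\in Z$ lies in each $U_i$ and satisfies $\langle x,B_kx\rangle=0$ for all $k$.
\item
The fixed points of the iteration form a closed subspace. They are the vectors $\bfeta x+\bw$ with $x\in Z$ and $M\bw\in\gamma P\bB(\one x)+\mathcal U^\perp$, and the output at such a point is $\one x=(x,\dots,x)$.
\item
The sequence $\bz^t$ converges to the orthogonal projection $\bar\bz$ of $\bz^0$ onto this subspace, and $\bx^t$ converges to the output $\one\bar x$ at $\bar\bz$.
\item
We have $\bar x=\|\bfeta\|^{-2}P_Z(\bfeta^\top\bz^0)$ under the compatibility condition
\begin{align}\label{e:compat}
\forall x\in Z,\quad P\bB(\one x)\in\mathcal U^\perp.
\end{align}
\end{enumerate}

\begin{proposition}[Necessity of compatibility]\label{p:compat}
Suppose that the hypotheses of \cite[Theorem~3.12]{DTT} hold. Let $x\in Z$ and $\bz^0=\bfeta x$. Then $\bar x=x$ if and only if $P\bB(\one x)\in\mathcal U^\perp$. Consequently, the formula in \textup{(d)} holds for all $\bz^0$ if and only if \eqref{e:compat} holds.
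\end{proposition}
\begin{proof}
If $P\bB(\one x)\in\mathcal U^\perp$, then $\bz^0$ is a fixed point with output $\one x$ by (b). Conversely, let $\bar x=x$. Then $\bar\bz=\bz^0+\bw$ with $M\bw\in\gamma P\bB(\one x)+\mathcal U^\perp$. Writing $\bfeta=M^\top\mathbf v$ and using (a), we obtain
\[
\langle\bz^0,\bw\rangle=\sum_iv_i\langle x,(M\bw)_i\rangle=\gamma\sum_{i,k}v_iP_{ik}\langle x,B_kx\rangle=0.
\]
Thus $\|\bar\bz\|^2=\|\bz^0\|^2+\|\bw\|^2$. Since $\|\bar\bz\|\leq\|\bz^0\|$ by (c), we have $\bw=0$, and so $P\bB(\one x)\in\mathcal U^\perp$.
\end{proof}

For problem \eqref{prob}, the sequential instance in \cite[Remark~3.11]{DTT} with $U_3=\cH$ reads as follows.

\begin{algorithm}\label{a:seq}
Let $\|B\|\leq\ell$, $\gamma\in(0,1/\ell)$, $\lambda\in(0,1-\gamma\ell)$, and $z_1^0=z_2^0=u/2$. For $t\geq0$, output $x^t=x_1^t$, where
\[
\begin{cases}
x_1^t=P_{U_1}(2z_1^t),\qquad x_2^t=P_{U_2}(x_1^t+z_2^t-z_1^t-\gamma Bx_1^t),\\
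x_3^t=2(x_2^t-z_2^t+\gamma Bx_1^t-\gamma Bx_2^t),\\
z_i^{t+1}=z_i^t-\lambda(x_i^t-x_{i+1}^t),\quad i\in\{1,2\}.
\end{cases}
\]
\end{algorithm}

Here $M\bw=(w_1,w_2-w_1,-w_2)$, $P=(0,1,0)^\top$, and $\bfeta=(\frac12,\frac12)$. Condition \eqref{e:compat} says that $BZ\subseteq U_2^\perp$. We now turn to a much larger class of methods.

\begin{definition}[Stationary methods]\label{d:method}
A \emph{stationary method} consists of matrices $\Gamma$, $T$, and $S$ of sizes $m\times1$, $m\times m$, and $1\times m$. Their entries are fixed real polynomials in the noncommuting symbols
\[
P_{U_1},\quad P_{U_2},\quad B,\quad (\Id+\gamma P_VBP_V)^{-1}\qquad (V\in\{\cH,U_1,U_2\},\ \gamma\in\mathcal G),
\]
where $\mathcal G\subset(0,+\infty)$ is finite. Given a problem \eqref{prob} and $u\in\cH$, the method generates
\[
\bz^0=\Gamma u,\qquad \bz^{t+1}=T\bz^t,\qquad x^t=S\bz^t.
\]
On this problem, the method is \emph{stable} if $T$ has spectral radius at most $1$. Its \emph{error} is
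\[
\sup_{\|u\|=1}\ \limsup_{t\to+\infty}\|x^t-P_Zu\|,
\]
and it is \emph{exact} if the error is $0$.
\end{definition}

\begin{remark}[Scope of the definition]
Since $J_{\gamma(N_V+B)}=(\Id+\gamma P_VBP_V)^{-1}P_V$, a stationary method may use the resolvents of $B$, $N_{U_1}+B$, and $N_{U_2}+B$. It may store $u$ and finitely many past iterates, so inertia and anchoring with fixed weights are allowed. Periodic coefficients are covered by grouping the iterations of one period. The adjoint $B^*$ is not allowed. Stability holds whenever $(\bz^t)$ is bounded for every $\bz^0$, and it even permits polynomial growth. In particular, the methods of \cite{DTT} with constant relaxation are stable stationary methods.
\end{remark}

Throughout, $\Sigma$ is a compact convex subset of the closed right half-plane with $0\in\Sigma$, and $\mathcal P(\Sigma)$ is the class of problems \eqref{prob} with $W(B)\subseteq\Sigma$.

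\begin{assumption}[Standing assumption]\label{a:stand}
There is $\rho>0$ such that $\overline\D_\rho\subseteq\Sigma$, and the stationary method is stable on every problem in $\mathcal P(\Sigma)$ with $\cH=\R^8$.
\end{assumption}

A method that is stable on $\R^8$ for all monotone $B$ with $\|B\|\leq\ell$ satisfies this assumption with $\Sigma=\overline\D_{\ell/4}$. Substituting a positive multiple of $B$ for $B$ gives another stationary method and leaves $Z$ unchanged, so \emph{we assume in the proofs that $\rho=2$}.

Let $e_1,\dots,e_4$ be the standard basis of $\R^4$. For $\theta\in[0,\pi/2]$, consider the hyperplanes
\begin{align}\label{e:planes}
U_1=\lspan\{e_1,e_2,e_3\},\qquad U_2=\lspan\{e_1,e_2,\cos\theta\,e_3+\sin\theta\,e_4\}.
\end{align}
For $\theta>0$, let $\err(\theta)$ be the supremum of the error over all problems in $\mathcal P(\Sigma)$ with these subspaces. For $v=ae_1+be_2$ with $a,b\in\R$, set $v':=be_1-ae_2$. Our test operators are
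\begin{align}\label{e:test}
B(\tau):=\tau vv^\top+\varepsilon\,e_1\wedge e_3+\tfrac14e_3e_3^\top=
\begin{pmatrix}
\tau a^2&\tau ab&-\varepsilon&0\\
\tau ab&\tau b^2&0&0\\
\varepsilon&0&\frac14&0\\
0&0&0&0
\end{pmatrix}.
\end{align}
If $\|v\|=1$, $\theta>0$, and $\tau>0$, then \eqref{e:Z} gives
\begin{align}\label{e:Pi}
Z=\R v',\qquad P_Z=\Pi_v:=v'v'^\top.
\end{align}
We also use complex parameters, in which case the spans in \eqref{e:planes} are taken in $\C^4=\R^8$.

\begin{lemma}[Test operators]\label{l:test}
Let $\|v\|=1$ and $\varepsilon\in(0,1/8)$. Then $W(B(\tau))\subseteq\overline\D_2$ for all $\tau\in\D_{1/4}\cup\{0\}$. The same inclusion holds for
\[
\widetilde B(w):=\tfrac14vv^\top+w\,v\wedge e_3+\varepsilon b\,v'\wedge e_3+\tfrac14e_3e_3^\top,\qquad w\in\C,\ |w|<\tfrac18.
\]
Moreover, $\widetilde B(\varepsilon a)=B(\frac14)$.
\end{lemma}
\begin{proof}
Let $x\in\C^4$ be a unit vector. Set $p:=|v^\top x|$, $q:=|x_3|$, and $r:=\sqrt{p^2+q^2}\leq1$. For a real unit vector $y\perp e_3$, the number $x^*(y\wedge e_3)x$ is purely imaginary, with modulus at most $2|y^\top x|q$.

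For $\zeta=x^*B(\tau)x$, we have $\re\zeta=p^2\re\tau+q^2/4$ and $|\zeta|\leq|\tau|p+q/2$. Since $2|\tau|^2\leq\re\tau$, this gives $|\zeta|^2\leq p^2\re\tau+q^2/2\leq4\re\zeta$.

For $\zeta=x^*\widetilde B(w)x$, we have $\re\zeta\geq r^2/4-r^2/8$ and $|\zeta|\leq r^2/4+r^2/8+q/4\leq5r/8$. Again $|\zeta|^2\leq4\re\zeta$. The last assertion follows from $e_1=av+bv'$.
\end{proof}

We now attach two polynomials to the method. Let $\delta$ be the product of the determinants of the matrices $\Id+\gamma P_VBP_V$ in Definition~\ref{d:method}. It is nonzero when $B$ is monotone. Fix an integer $N$ so large that, for complex data of dimension at most $4$,
\begin{align*}
f(s)&:=\delta^N\det(\Id-(1-s)T),\\
g(s)&:=\delta^Ns\,S\operatorname{adj}(\Id-(1-s)T)\,\Gamma
\end{align*}
are polynomials in $s$ and in the entries of $P_{U_1}$, $P_{U_2}$, and $B$. This is the point where the absence of $B^*$ is used, since no complex conjugates of the entries occur. These polynomials have the following properties.
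\begin{enumerate}[(F1)]
\item
The polynomial $f$ is multiplicative under direct sums of data and invariant under simultaneous similarity of $(P_{U_1},P_{U_2},B)$.
\item
Under Assumption~\ref{a:stand}, $f$ has no zeros in $\D_1$ for complex data on $\C^4$ with $W(B)\subseteq\overline\D_2$. Indeed, such data define a problem in $\mathcal P(\Sigma)$ on $\R^8$, so all eigenvalues of $T$ have modulus at most $1$.
\item
For real data as in (F2) and $s\in(0,1)$, we have $s\sum_{t\geq0}(1-s)^tx^t=g(s)u/f(s)$.
\end{enumerate}
Let $F_{\theta,v}(s,\tau)$ and $G_{\theta,v}(s,\tau)$ denote $f$ and $g$ for the data \eqref{e:planes}--\eqref{e:test}. They are polynomials in $s$ and the entries of $\tau vv^\top$. Thus the coefficient of $s^i\tau^j$, in $F_{\theta,v}$ or in an entry of $G_{\theta,v}$, is a form of degree $2j$ in $v$ and a trigonometric polynomial in $\theta$. By Lemma~\ref{l:test} and (F2), Lemma~\ref{l:slopes} applies to $F_{\theta,v}$ whenever $\|v\|=1$ and $\varepsilon\in(0,1/8)$.

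\begin{lemma}[Degeneration of the denominator]\label{l:denom}
Suppose that Assumption~\ref{a:stand} holds with $\rho=2$. Then there exist $\varepsilon\in(0,1/8)$, numbers $\theta_1,\alpha>0$, and integers $\nu,k\geq0$ such that the following hold:
\begin{enumerate}
\item\label{l:denom_i}
For all $\theta\in[0,\pi/2]$ and all unit $v$, the polynomial $F_{\theta,v}$ is divisible by $s^\nu$.
\item\label{l:denom_ii}
For $\theta\in(0,\theta_1)$, there are $c_\theta\neq0$ and a nonnegative form $E_\theta$ of degree $2k$ such that, for all unit $v$, the coefficient of $s^\nu$ in $F_{\theta,v}$ is $c_\theta\tau^k(E_\theta(v)+O(\tau))$.
\item\label{l:denom_iii}
As $\theta\downarrow0$, the forms $E_\theta$ converge to $\alpha b^{2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(s,\tau)$ be the polynomial $f$ for the one-dimensional data $P_{U_1}=P_{U_2}=1$ and $B=\tau$. Let $\psi(s;\theta,\varepsilon)$ be the polynomial $f$ for the restriction of the test data with $\tau=0$ to $\lspan\{e_1,e_3,e_4\}$. By (F1),
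\begin{align}\label{e:factor}
F_{\theta,e_2}(s,\tau)=\phi(s,\tau)\psi(s;\theta,\varepsilon),\qquad F_{\theta,v}(s,0)=\phi(s,0)\psi(s;\theta,\varepsilon).
\end{align}
Hence $\psi\not\equiv0$, and Lemma~\ref{l:slopes} applies to $\phi$. Denote the integers and slopes of $\phi$ by $\mu_0$, $\nu_0$, and $\lambda_1^0,\dots,\lambda_k^0$, where $k:=\mu_0-\nu_0$. Set $\alpha:=\prod_j\lambda_j^0>0$, with the empty product equal to $1$.

Let $n_0$ be the largest integer such that $s^{n_0}$ divides $\psi(\cdot;\theta,\varepsilon)$ for all real $\theta$ and $\varepsilon$. The coefficient of $s^{n_0}$ is a polynomial in $\varepsilon$ and a trigonometric polynomial in $\theta$, and it is not identically zero. We can therefore fix $\varepsilon\in(0,1/8)$ and $\theta_1\in(0,\pi/2)$ such that
\begin{align}\label{e:generic}
\forall\theta\in(0,\theta_1),\quad\ord\psi(\cdot;\theta,\varepsilon)=n_0.
\end{align}
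Set $\nu:=\nu_0+n_0$.

\ref{l:denom_i}: Consider $f$ for the operator $\widetilde B(w)$ as a polynomial in $(s,w)$. By Lemma~\ref{l:test}, (F2), and Lemma~\ref{l:order}, its order at $s=0$ is the same for all $|w|<1/8$. At $w=\varepsilon a$, this polynomial is $F_{\theta,v}(s,\frac14)$. At $w=0$, the data split along $\C v$ and $\lspan\{v',e_3,e_4\}$, so the polynomial is $\phi(s,\frac14)\psi(s;\theta,\varepsilon b)$. Consequently,
\[
\ord F_{\theta,v}(\cdot,\tfrac14)=\ord\phi(\cdot,\tfrac14)+\ord\psi(\cdot;\theta,\varepsilon b)\geq\nu_0+n_0=\nu.
\]
Another application of Lemma~\ref{l:order}, now in the variable $\tau$, shows that $s^\nu$ divides $F_{\theta,v}$.

\ref{l:denom_ii}: Let $\theta\in(0,\theta_1)$. By \eqref{e:factor} and \eqref{e:generic}, $F_{\theta,v}(\cdot,0)$ has order $\nu+k$, and its lowest coefficient $c_\theta$ does not depend on $v$. By \ref{l:denom_i} and Lemma~\ref{l:slopes}, the lowest homogeneous part of $F_{\theta,v}$ is
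\[
c_\theta s^\nu\prod_{j=1}^k(s+\lambda_j(\theta,v)\tau),\qquad\lambda_j(\theta,v)\geq0,
\]
where zero slopes are inserted if a higher power of $s$ divides $F_{\theta,v}$. The assertion follows with $E_\theta(v)=\prod_j\lambda_j(\theta,v)$ for unit $v$. This function is a form of degree $2k$, being the coefficient of $s^\nu\tau^k$ in $F_{\theta,v}/c_\theta$.

\ref{l:denom_iii}: If $k=0$, then $E_\theta=1=\alpha$, so assume that $k\geq1$. Let $K_\theta$ be the quadratic form given by the coefficient of $s^{\nu+k-1}\tau$ in $F_{\theta,v}/c_\theta$. For unit $v$, we have $K_\theta(v)=\sum_j\lambda_j(\theta,v)=\kappa(F_{\theta,v})$. Together with \eqref{e:factor}, this yields
\begin{align}\label{e:EK}
K_\theta\geq0,\qquad0\leq E_\theta\leq K_\theta^k,\qquad K_\theta(e_2)=\kappa(\phi),\qquad E_\theta(e_2)=\alpha.
\end{align}

We claim that $\kappa(F_{0,e_1})=0$. For $\theta=0$ and $v=e_1$, the data split along $\C e_2$, $\C e_4$, and $\lspan\{e_1,e_3\}$. The first two blocks do not depend on $\tau$. On the third, both projections are the identity and
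\[
B=\begin{pmatrix}\tau&-\varepsilon\\ \varepsilon&\frac14\end{pmatrix}.
\]
Since $0<\varepsilon<1/8$, this matrix has two distinct eigenvalues $\beta_1,\beta_2\in(0,1/4)$ for $\tau=0$, and hence for all small $\tau\geq0$. By (F1), the block contributes the factor $\phi(s,\beta_1)\phi(s,\beta_2)$, whose order is $2\nu_0$ by Lemma~\ref{l:order}. Thus $\ord F_{0,e_1}(\cdot,\tau)$ is the same for $\tau=0$ and for small $\tau>0$. The product in Lemma~\ref{l:slopes}\ref{l:slopes_i} is therefore empty for $F_{0,e_1}$, which proves the claim.

The coefficients of $F_{\theta,e_1}$ are continuous in $\theta$, so Lemma~\ref{l:slopes}\ref{l:slopes_ii} gives $K_\theta(e_1)\to0$ as $\theta\downarrow0$. Since $K_\theta$ is positive semidefinite, it follows from \eqref{e:EK} that $K_\theta\to\kappa(\phi)b^2$. The forms $E_\theta$ therefore remain bounded, and each cluster point $E$ satisfies $0\leq E\leq\kappa(\phi)^kb^{2k}$ and $E(e_2)=\alpha$. By \eqref{e:form}, $E=\alpha b^{2k}$.
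\end{proof}

\begin{theorem}[Lower bound]\label{t:lower}
Suppose that Assumption~\ref{a:stand} holds. Then the following hold:
\begin{enumerate}
\item\label{t:lower_i}
$\liminf_{\theta\downarrow0}\err(\theta)\geq\frac12$.
\item\label{t:lower_ii}
If $(x^t)$ converges to a point of $Z$ for every $u$ and every problem in $\mathcal P(\Sigma)$ with the subspaces \eqref{e:planes}, then $\liminf_{\theta\downarrow0}\err(\theta)\geq1$.
\item\label{t:lower_iii}
$\err(\theta)>0$ for all but finitely many $\theta\in(0,\pi/2]$.
\end{enumerate}
The constants in \ref{t:lower_i} and \ref{t:lower_ii} are attained by the methods $x^t\equiv u/2$ and $x^t\equiv0$, respectively.
\end{theorem}
\begin{proof}
Take the parameters from Lemma~\ref{l:denom}. Let $F^{[\nu]}_{\theta,v}(\tau)$ and $G^{[\nu]}_{\theta,v}(\tau)$ be the coefficients of $s^\nu$ in $F_{\theta,v}$ and $G_{\theta,v}$.

Suppose that $\err(\theta)\leq\varrho<+\infty$, and fix a unit $v$ and $\tau\in(0,1/2)$. By (F3) and \eqref{e:Pi}, for all $u\in\R^4$,
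\[
\limsup_{s\downarrow0}\left\|\frac{G_{\theta,v}(s,\tau)}{F_{\theta,v}(s,\tau)}u-\Pi_vu\right\|\leq\limsup_{t\to+\infty}\|x^t-\Pi_vu\|\leq\varrho\|u\|.
\]
The quotient is rational in $s$ and bounded as $s\downarrow0$, so it has a limit $L_{\theta,v,\tau}$ with $\|L_{\theta,v,\tau}-\Pi_v\|\leq\varrho$. By Lemma~\ref{l:denom}\ref{l:denom_i}, $G^{[\nu]}_{\theta,v}(\tau)=F^{[\nu]}_{\theta,v}(\tau)L_{\theta,v,\tau}$. Hence, for all unit $v$ and all $\tau\in(0,1/2)$,
\begin{align}\label{e:key}
\big\|G^{[\nu]}_{\theta,v}(\tau)-F^{[\nu]}_{\theta,v}(\tau)\Pi_v\big\|\leq\varrho\,\big|F^{[\nu]}_{\theta,v}(\tau)\big|.
\end{align}

\ref{t:lower_i}: It suffices to show that $\varrho\geq1/2$ whenever \eqref{e:key} holds along a sequence $\vartheta_j\downarrow0$ in $(0,\theta_1)$. By \eqref{e:key} and Lemma~\ref{l:denom}\ref{l:denom_ii},
\[
G^{[\nu]}_{\vartheta_j,v}(\tau)=c_{\vartheta_j}\tau^k(Y_j(v)+O(\tau)),
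\]
where $Y_j$ is a matrix of forms of degree $2k$. Dividing \eqref{e:key} by $|c_{\vartheta_j}|\tau^k$ and letting $\tau\downarrow0$, we obtain, for all unit $v$,
\[
\|Y_j(v)-E_{\vartheta_j}(v)\Pi_v\|\leq\varrho E_{\vartheta_j}(v).
\]
By Lemma~\ref{l:denom}\ref{l:denom_iii}, the sequence $(Y_j)$ is bounded. Passing to a subsequence, we may assume that $Y_j\to Y$, and then
\[
\|Y(v)-\alpha b^{2k}\Pi_v\|\leq\varrho\,\alpha b^{2k}
\]
for all unit $v$. In particular, $\|Y(v)\|\leq(1+\varrho)\alpha b^{2k}$, for all $v$ by homogeneity. Applying \eqref{e:form} to each entry gives $Y(v)=\alpha b^{2k}L$ for a matrix $L$ that does not depend on $v$. Therefore
\begin{align}\label{e:blind}
\|L-\Pi_v\|\leq\varrho
\end{align}
for all unit $v$ with $b\neq0$, and for all unit $v$ by continuity. Thus $1=\|\Pi_{e_1}-\Pi_{e_2}\|\leq2\varrho$.

\ref{t:lower_ii}: Let $\err(\vartheta_j)\leq\varrho<+\infty$ with $\vartheta_j\downarrow0$. The additional hypothesis gives $(\Id-\Pi_v)L_{\vartheta_j,v,\tau}=0$. Passing to the same limits as above, we obtain $(\Id-\Pi_v)L=0$ for all unit $v$. The range of $L$ then lies in both $\R e_1$ and $\R e_2$, so $L=0$. By \eqref{e:blind}, $\varrho\geq1$.

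\ref{t:lower_iii}: Suppose that $\err(\theta)=0$ for infinitely many $\theta\in(0,\pi/2]$. For fixed $v$ and $\tau$, the entries of $G^{[\nu]}_{\theta,v}(\tau)-F^{[\nu]}_{\theta,v}(\tau)\Pi_v$ are trigonometric polynomials in $\theta$. By \eqref{e:key}, they have infinitely many zeros in $(0,\pi/2]$, so they vanish identically. Hence \eqref{e:key} holds with $\varrho=0$ for all $\theta$, which contradicts the proof of \ref{t:lower_i}.

Finally, $\|u/2-P_Zu\|=\|u\|/2$ and $\|P_Zu\|\leq\|u\|$ for every subspace $Z$.
\end{proof}

\begin{remark}[Dependence on the dimension]
Allowing the coefficients to depend on the dimension does not help. For any fixed $d\geq8$, the problems above embed in $\R^d$ by taking $U_1=U_2=\{0\}$ and $B=0$ on the extra coordinates.
\end{remark}

\begin{remark}[The limit point of Algorithm~\ref{a:seq}]
For the test problem with $v=e_2$ and $\tau,\theta>0$, we have $Z=\R e_1$ and $Be_1=\varepsilon e_3$. By (b), the fixed points of Algorithm~\ref{a:seq} are the multiples of $(\frac12e_1-\gamma\varepsilon\cot\theta\,e_4,\ \frac12e_1)$. Started at the solution $u=e_1$, the algorithm therefore converges by (c) to
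\[
\bar x=\frac{e_1}{1+2\gamma^2\varepsilon^2\cot^2\theta}.
\]
This point tends to $0$ as $\theta\downarrow0$, in agreement with Theorem~\ref{t:lower}\ref{t:lower_ii}.
\end{remark}

\section{Exact methods and a classification}\label{s:exact}

We first show that one adjoint evaluation per iteration removes the obstruction.

\begin{proposition}[Exactness with the adjoint]\label{p:adjoint}
Let $\ell>0$, and suppose that $B^*$ is added to the symbols in Definition~\ref{d:method}. Then there is a stationary method that is stable and exact on every problem \eqref{prob} with $\|B\|\leq\ell$.
\end{proposition}
\begin{proof}
Set $\Delta:=2\Id-P_{U_1}-P_{U_2}$ and $\mathcal K(x,y):=(Bx+\Delta y,\Delta x)$. Then $\ker\Delta=U$, $\ran\Delta=U^\perp$, and $\|\mathcal K\|\leq\ell+2$. By \eqref{e:Z}, $P_Zu$ is the first component of every minimizer of $h(x,y):=\frac12\|x-u\|^2$ subject to $\mathcal K(x,y)=0$. This problem has a saddle point, because the constraint is linear and the dimension is finite. With $\sigma:=1/(\ell+3)$, the primal-dual algorithm
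\[
\bw^{t+1}=\operatorname{prox}_{\sigma h}(\bw^t-\sigma\mathcal K^*\bp^t),\qquad
\bp^{t+1}=\bp^t+\sigma\mathcal K(2\bw^{t+1}-\bw^t)
\]
converges to a saddle point from every initial point \cite[Theorem~1]{CP11}. Since $\operatorname{prox}_{\sigma h}(x,y)=(\frac{x+\sigma u}{1+\sigma},y)$, this is a stationary method with state $(u,\bw,\bp)\in\cH^5$. It is stable because the state converges, and the first component of $\bw^t$ converges to $P_Zu$.
\end{proof}

The adjoint is also unnecessary if the angle is bounded away from zero. The next algorithm combines the forward-reflected-backward step \cite{MT20} with four filters of the kind used in dynamic average consensus \cite{ZM10}.

\begin{algorithm}\label{a:filter}
Let $\gamma>0$, $y^0=u$, and $h^0=w_1^0=\dots=w_4^0=0$. For $t\geq0$, output $x^t=p_2^t$, where
\[
\begin{cases}
p_1^t=y^t-w_1^t,\quad p_2^t=p_1^t-w_2^t,\quad p_3^t=Bp_2^t-w_3^t,\quad p_4^t=p_3^t-w_4^t,\\
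w_i^{t+1}=w_i^t+(\Id-P_{U_1}P_{U_2})p_i^t,\quad i\in\{1,\dots,4\},\\
y^{t+1}=y^t-\gamma(2p_4^t-h^t),\qquad h^{t+1}=p_4^t.
\end{cases}
\]
\end{algorithm}

\begin{proposition}[Exactness with an angle bound]\label{p:angle}
Let $\ell>0$, $\theta_0\in(0,\pi/2]$, and $\gamma=(1-\cos\theta_0)^4/(50\ell)$. Then Algorithm~\ref{a:filter} is stable and exact on every problem \eqref{prob} with $\|B\|\leq\ell$ and Friedrichs angle at least $\theta_0$.
\end{proposition}
\begin{proof}
Write $\zeta=1-s$ and $\hat y=\sum_t\zeta^ty^t$, and similarly for the other sequences. The recursion gives $s\hat w_i=\zeta(\Id-P_{U_1}P_{U_2})\hat p_i$ and $\hat h=\zeta\hat p_4$. With $\Psi:=s^2(\Id-\zeta P_{U_1}P_{U_2})^{-2}$, it follows that
\begin{align}\label{e:transfer}
\hat x=\Psi\hat y,\qquad\mathcal M(s)\hat y=u,\qquad\text{where }\ \mathcal M(s):=s\Id+\gamma(1-s^2)\Psi B\Psi.
\end{align}
The operator $X:=P_{U_1}P_{U_2}-P_U$ satisfies $XP_U=P_UX=0$ and $\|X\|\leq\cos\theta_0$. Hence
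\[
\Psi=P_U+s^2(\Id-\zeta X)^{-2}P_{U^\perp}.
\]
Set $c:=(1-\cos\theta_0)^{-2}\geq1$. For $s\in\overline\D_1$, we obtain $\|\Psi-P_U\|\leq c|s|^2$ and $\|\Psi\|\leq4c$. Setting $B_U:=P_UBP_U$, we have
\[
(1-s^2)\Psi B\Psi-B_U=-s^2\Psi B\Psi+(\Psi-P_U)B\Psi+P_UB(\Psi-P_U),
\]
and the right-hand side has norm at most $21c^2\ell|s|^2$. Therefore
\begin{align}\label{e:perturb}
\mathcal M(s)=s\Id+\gamma B_U+\mathcal R(s),\qquad\|\mathcal R(s)\|\leq\tfrac{21}{50}|s|^2.
\end{align}
Since $B_U$ is monotone and $\re s\geq|s|^2/2$ on $\overline\D_1$, the Hermitian part of $\mathcal M(s)$ is positive definite for $s\in\overline\D_1\setminus\{0\}$. In particular, $\mathcal M(s)$ is invertible there.

Let $0<|\zeta|<1$, and suppose that a complex state $\bz$ satisfies $\bz=\zeta T\bz$. Its components satisfy the same relations as the generating functions, with $u=0$. Thus $\mathcal M(s)y=0$, so $y=0$, and then all $p_i$, all $w_i$, and $h$ vanish. This proves stability.

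For real $s>0$, monotonicity gives $\|(s\Id+\gamma B_U)^{-1}\|\leq1/s$. It also gives $\ker B_U=(\ran B_U)^\perp$, so $s(s\Id+\gamma B_U)^{-1}\to P_{\ker B_U}$ as $s\downarrow0$. By \eqref{e:perturb}, $s\mathcal M(s)^{-1}$ has the same limit. Since $\ker B_U=Z\oplus U^\perp$, it follows from \eqref{e:transfer} that $s\hat x\to P_UP_{\ker B_U}u=P_Zu$. The rational function $\hat x-P_Zu/(1-\zeta)$ therefore has no poles in $|\zeta|\leq1$, and its Taylor coefficients $x^t-P_Zu$ tend to $0$.
\end{proof}

We return to methods that use neither the adjoint nor an angle bound.

\begin{theorem}[Classification by the numerical range]\label{t:class}
Let $\Sigma$ be a compact convex subset of the closed right half-plane with $0\in\Sigma$. Among the stationary methods that are stable on $\mathcal P(\Sigma)$, the least worst-case error on $\mathcal P(\Sigma)$ is
\[
\begin{cases}
\frac12&\text{if }\ \overline\D_\rho\subseteq\Sigma\ \text{ for some }\rho>0,\\
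0&\text{otherwise}.
\end{cases}
\]
In the second case, either $\Sigma\subseteq i\R$ or Algorithm~\ref{a:seq}, with $\ell>2\max_{\zeta\in\Sigma}|\zeta|$, is exact on $\mathcal P(\Sigma)$.
\end{theorem}
\begin{proof}
The first case follows from Theorem~\ref{t:lower}\ref{t:lower_i} and the method $x^t\equiv u/2$. Suppose now that $\Sigma$ contains no disc $\overline\D_\rho$. All problems in $\mathcal P(\Sigma)$ satisfy $\|B\|\leq\ell$. If $\Sigma\subseteq i\R$, then $B^*=-B$, so the method of Proposition~\ref{p:adjoint} can be run without the adjoint.

Let $\Sigma\not\subseteq i\R$. We show that every real $B$ with $W(B)\subseteq\Sigma$ is paramonotone, using the classical compression to a plane, see \cite{Don57}. Suppose that $x$ is a real unit vector with $\langle x,Bx\rangle=0$ and $\varepsilon:=\|Bx\|>0$. Monotonicity gives $B^*x=-Bx$. With $y:=Bx/\varepsilon$, the compression of $B$ to $\lspan\{x,y\}$ is
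\[
\begin{pmatrix}0&-\varepsilon\\ \varepsilon&\beta\end{pmatrix},\qquad\beta:=\langle y,By\rangle\geq0.
\]
Its numerical range is contained in $\Sigma$. This range is the filled ellipse with center $\beta/2$, horizontal semiaxis $\beta/2$, and vertical semiaxis $\varepsilon$. If $\beta>0$, the ellipse contains $\overline\D_\rho$ for small $\rho$. If $\beta=0$, then $\Sigma$ contains the segment $[-i\varepsilon,i\varepsilon]$ and a point with positive real part. By convexity, it again contains such a disc. Both alternatives are excluded, so $B$ is paramonotone.

Every $x\in Z$ satisfies $\langle x,Bx\rangle=0$, and hence $Bx=0$. Thus \eqref{e:compat} holds, and Algorithm~\ref{a:seq} is stable by (c) and exact by (d).
\end{proof}

\begin{remark}[Comparison with cocoercivity]
A linear operator $B$ is $\frac1{2\rho}$-cocoercive if and only if $B-\rho\Id$ has norm at most $\rho$. Such operators are paramonotone, so Algorithm~\ref{a:seq} finds $P_Zu$ for them. The class $\mathcal P(\overline\D_\rho)$ is obtained by replacing the norm in this condition with the numerical radius. By Theorem~\ref{t:class}, this change raises the optimal error of stable stationary methods from $0$ to the trivial value $1/2$.
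\end{remark}

\end{document}
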